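# A strongly convergent algorithm with optimal residual complexity for hierarchical fixed point problems under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider nonexpansive self-mappings $S,T_1,T_2,\dots$ of a bounded closed convex subset $C$ of a real Hilbert space, with $F=\bigcap_k Fix(T_k)\ne\emptyset$, and the hierarchical fixed point problem

$$\text{find } x^*\in F \text{ with } \langle (I-S)x^*,x^*-x\rangle\le 0,\quad \forall x\in F.$$

Assume that a weighted average $L$ of the $T_k$ satisfies $\|x-Lx\|\ge\gamma\,\mathrm{dist}(x,F)^p$ with a known exponent $p\ge1$. We give an explicit algorithm that converges strongly to the minimum norm solution. For $p=1$, which covers the setting of He and Guo, it finds a point with $\|x-P_FSx\|\le\varepsilon$ using $O(\varepsilon^{-1})$ evaluations of $S$ and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ evaluations of finite averages of the $T_k$. For $p>1$ the second count is $O(\varepsilon^{-2p})$. These orders, including the squared logarithm, are worst-case optimal among deterministic methods in infinite dimension, provided $\gamma$ is at most a constant depending on $p$. For $p=1$ we also determine the optimal dependence on $\gamma$.

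**Key–Words:** Hierarchical fixed point, Minimum norm, Strong convergence, Error bound, Oracle complexity, Lower bound

## 1 Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. A mapping is nonexpansive if it is $1$-Lipschitz, and a $\rho$-contraction if it is $\rho$-Lipschitz with $\rho\in[0,1)$. We are given a $\rho$-contraction $f:C\to H$ and nonexpansive mappings $S,T_1,T_2,\dots:C\to C$ with $F=\bigcap_k Fix(T_k)\neq\emptyset$. The hierarchical fixed point problem asks for

$$x^*\in F\quad\text{with}\quad\langle (I-S)x^*,x^*-x\rangle\le0,\quad\forall x\in F. \tag{1}$$

Its solution set is $\Omega=Fix(P_FS)$. This set is closed and convex, and it is nonempty by Browder's theorem. The contraction selects the solution $x^*=P_\Omega f(x^*)$, that is,

$$x^*\in\Omega,\qquad\langle (I-f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega. \tag{2}$$

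For $f=0$ this is the solution of minimum norm.

For a single mapping $T$, problem (1) was studied by Maingé and Moudafi [2], Yao, Chen and Xu [3], and Xu [4]. To treat a family, fix weights $\omega_k>0$ with sum $1$ and write

$$L=\sum_{k=1}^\infty\omega_kT_k,\qquad r_m=\sum_{k>m}\omega_k,\qquad L_m=\frac1{1-r_m}\sum_{k=1}^m\omega_kT_k .$$

He and Guo [1, Theorem 7] proved that

$$x_{n+1}=P_C[\beta_n(\alpha_nf(x_n)+(1-\alpha_n)Sx_n)+(1-\beta_n)L_nx_n] \tag{3}$$

converges strongly to the solution of (2). They impose several conditions linking $\alpha_n$, $\beta_n$ and $\omega_n$, together with the error bound

$$\|x-L_nx\|\ge\gamma\,\mathrm{dist}(x,F),\qquad x\in C,\ n\ge1. \tag{4}$$

Their theorem gives no rate. We assume instead that, for some $\gamma>0$ and $p\ge1$,

$$\|x-Lx\|\ge\gamma\,\mathrm{dist}(x,F)^p,\qquad x\in C. \tag{5}$$

Letting $n\to\infty$ in (4) gives (5) with $p=1$. For one mapping, Hölder bounds like (5) appear in [4]. We measure accuracy by the natural residual

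$$R(x)=\|x-P_FSx\|,$$

which dominates $\mathrm{dist}(x,F)$ and vanishes exactly on $\Omega$.

Rates for hierarchical variational inequalities have been obtained by Samadi and Yousefian [5], Cortild, Marschner and Staudigl [6], Dvurechensky et al. [7], and Boţ et al. [8]. These works allow more general monotone operators than we do. Their typical estimates are $O(n^{-\delta})$ at the inner level and $O(n^{-(1-\delta)})$ for the outer Minty gap of an averaged iterate. The Minty gap can be as small as $R^2/4$ (take $F=C$ and $S$ constant). So the balanced choice $\delta=1/2$ certifies no more than $R=O(n^{-1/4})$.

For constant $S$, problem (1) is a best approximation problem. In that case Barros et al. [9] obtain the rate $O(n^{-1/(4p-2)})$ for Halpern iterations of projection-type operators in $\mathbb R^d$, under Hölder regularity with exponent $1/p$.

In this paper we modify (3) so that it keeps strong convergence under (5), for arbitrary weights, and reaches $R\le\varepsilon$ at the following cost. The diameter is normalized, and $\gamma\le1$.

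| Exponent in (5) | Evaluations of the $L_m$ | Evaluations of $S$ |
|---|---|---|
| $p=1$, $\gamma$ known | $O(\gamma^{-1}\varepsilon^{-2}\log^2(1/\varepsilon))$ | $O(\varepsilon^{-1})$ |
| $p>1$, $\gamma$ fixed | $O(\varepsilon^{-2p})$ | $O(\varepsilon^{-1})$ |

This is Theorem 8. The algorithm needs $p$, while knowledge of $\gamma$ affects only the constants. Theorem 10 and Corollary 11 show that no deterministic method improves any entry of the table in infinite dimension, for $\gamma\le4/5$ if $p=1$ and for $\gamma\le20^{-p}$ if $p>1$. In particular, under (4) the optimal worst-case residual after $N$ evaluations has order $\log N/\sqrt N$. We know of no earlier matching bounds for the residual of (1) with a general nonexpansive $S$. No rate is claimed for $\|x_n-x^*\|$.

Several ideas come from earlier work.

- Moving the anchor while increasing the regularization is the recursive regularization of Allen-Zhu [10], developed further in [11, 12]. For stochastic convex minimization, [12] obtains three logarithms in the upper bound and one in the lower bound.
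- Moving anchors are used for hierarchical problems in [6].
- Reusing one value of $S$ for many steps follows Lan's gradient sliding [13].
- The lower bounds use the resisting oracle of Nemirovski and Yudin [14].

The exact power of the logarithm comes from three further ingredients. Lemma 3 adds the errors in squares. Lemma 6 turns convex functions into nonexpansive mappings that satisfy an error bound. The proof of Theorem 10(a) constructs a suitable hard function.

Our notation is as follows.

- $\to$ denotes strong convergence, $d(x)=\mathrm{dist}(x,F)$, and $t^+=\max\{t,0\}$.
- $M=\mathrm{diam}(C\cup f(C))$.
- $N_Q(z)=\{v:\langle v,y-z\rangle\le0\ \ \forall y\in Q\}$ is the normal cone of $Q$ at $z\in Q$.

## 2 Preliminaries

Lemmas 1–4 serve the analysis of the algorithm. Lemmas 5 and 6 serve the lower bounds.

**Lemma 1** [17] *Let $Q$ be a nonempty closed convex set.*

*(i) $z=P_Qx$ if and only if $z\in Q$ and $x-z\in N_Q(z)$. Both $P_Q$ and $2P_Q-I$ are nonexpansive.*

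*(ii) A mapping $I-A$ is nonexpansive if and only if $\langle Ax-Ay,x-y\rangle\ge\frac12\|Ax-Ay\|^2$ for all $x,y$.*

*(iii) Let $g$ be a continuous convex function on a Hilbert space, and let $t<g(\xi)$. The projection of $(t,\xi)$ onto $\mathrm{epi}\,g=\{(t',\xi'):g(\xi')\le t'\}$ has the form $(t+s,\xi-s\nu)$, where $s>0$, $\nu\in\partial g(\xi-s\nu)$ and $t+s=g(\xi-s\nu)$.*

Let $B=I-S+N_F$, with domain $F$. It is monotone, and its zero set is $\Omega$. For $a\in H$ and $\alpha\in(0,1)$, let $J_\alpha a$ be the fixed point of the contraction $z\mapsto P_F(\alpha a+(1-\alpha)Sz)$. By Lemma 1(i),

$$z=J_\alpha a\iff \frac{a-z}{\lambda}\in Bz,\qquad\text{where }\lambda=\frac{1-\alpha}{\alpha}. \tag{6}$$

Thus $B$ is maximally monotone by Minty's theorem, and $J_\alpha=(I+\lambda B)^{-1}$ fixes every point of $\Omega$.

**Lemma 2** [17, 18] *If $B$ is maximally monotone and $\Omega=B^{-1}(0)\ne\emptyset$, then $(I+\lambda B)^{-1}a\to P_\Omega a$ as $\lambda\to\infty$, for every $a\in H$.*

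**Lemma 3** *Let $u\in Bz$.*

*(i) $R(x)\le\|u\|+2\|x-z\|$ for all $x\in C$.*

*(ii) If $\lambda>0$ and $u'=(a-z')/\lambda\in Bz'$, then $\|u'\|^2\le\|u\|^2+\|a-z\|^2/\lambda^2$.*

**Proof:** (i) Lemma 1(i) gives $z=P_F(Sz+u)$, so $R(z)\le\|u\|$. Moreover, $R$ is $2$-Lipschitz.

(ii) Put $v=(a-z)/\lambda$. Then $z'-z=\lambda(v-u')$, and monotonicity gives $\langle u'-u,v-u'\rangle\ge0$. Hence

$$\|u'\|^2\le\langle u',u+v\rangle-\langle u,v\rangle\le\tfrac12\|u'\|^2+\tfrac12\|u+v\|^2-\langle u,v\rangle=\tfrac12\big(\|u'\|^2+\|u\|^2+\|v\|^2\big).\qquad\square$$

**Lemma 4** *Assume (5). Let $a\in C\cup f(C)$, $\alpha,\beta\in(0,1)$ and $r_m\le\beta$. Then there is a unique $w\in C$ with*

$$w=P_C[\beta(\alpha a+(1-\alpha)Sw)+(1-\beta)L_mw],$$

*and it satisfies $\alpha\|w-J_\alpha a\|^2\le M(2M\beta/\gamma)^{1/p}$.*

**Proof:** The right-hand side of the equation is a $(1-\alpha\beta)$-contraction in $w$, so $w$ exists and is unique. Put $Vx=\alpha a+(1-\alpha)Sx$ and $z=J_\alpha a$.

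Since $L_mw\in C$, we have $\|w-L_mw\|\le\beta\|Vw-L_mw\|\le\beta M$. Also $\|Lw-L_mw\|\le r_mM\le\beta M$. So (5) gives

$$d(w)\le(2M\beta/\gamma)^{1/p}. \tag{7}$$

By Lemma 1(i) and $L_mz=z$,

$$\|w-z\|^2\le\langle\beta Vw+(1-\beta)L_mw-z,w-z\rangle\le(1-\alpha\beta)\|w-z\|^2+\beta\langle Vz-z,w-z\rangle .$$

Since $Vz-z\in N_F(z)$, the last inner product is at most $\langle Vz-z,w-P_Fw\rangle\le Md(w)$. Now apply (7). $\square$

For the lower bounds we take

$$H=\mathbb R\times\ell^2,\qquad C=\{x=(t,\xi):\|x\|\le2\}. \tag{8}$$

If $T:H\to H$ is nonexpansive and $T0=0$, then $T$ and $P_{Fix(T)}$ map $C$ into itself. Hence the projections onto $Fix(T)$ and onto $C\cap Fix(T)$ agree on $C$.

A *deterministic method with $N$ queries* evaluates an unknown mapping at $N$ points of $C$ and then returns a point $\hat x=(\hat t,\hat\xi)\in C$. Each of these points may be an arbitrary function of the earlier answers.

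Let $e=(e_1,\dots,e_n)$ range over the orthonormal $n$-tuples of $\ell^2$, and write $\xi_k=\langle\xi,e_k\rangle$. We identify $\mathbb R^n$ with the span of $e$. A function on $\mathbb R^n$ is regarded as a function on $\ell^2$ through the coordinates $\xi_k$. A family of mappings indexed by $e$ is a *chain* if, for each $k$, its value at a point $(t,\xi)$ with $\xi_k=\dots=\xi_n=0$ is determined by that point and $e_1,\dots,e_k$.

The next lemma is the classical argument of [14].

**Lemma 5** *Let $n=2N$. For every chain and every deterministic method with $N$ queries, there is an $e$ for which the output satisfies $\hat\xi_k=0$ for $N<k\le n$.*

**Proof:** When the $i$-th query is made, choose a unit vector $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to the $\ell^2$-parts of the first $i$ queries. All later vectors will also be orthogonal to these queries. By the chain property, the $i$-th answer is therefore already determined. After the last answer, complete the tuple with vectors orthogonal to the $\ell^2$-parts of all the queries and of the output. $\square$

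**Lemma 6** *Let $0<c\le1$. Let $g_1\le\dots\le g_n=g$ be convex $\frac12$-Lipschitz functions on $\mathbb R^n$, nonincreasing in each variable, with $g(0)\le0$. Suppose that $g_k$ depends only on $\xi_1,\dots,\xi_k$, and that*

$$g_k(\xi)=g(\xi)\quad\text{whenever }\xi_k=\dots=\xi_n=0. \tag{9}$$

*Then there is a chain of nonexpansive mappings $T:H\to H$ with $Fix(T)=\mathrm{epi}(g/c)\ni0$ and*

$$\|x-Tx\|\ge\tfrac45\,c\,(g(\xi)-ct),\qquad x=(t,\xi). \tag{10}$$

*Moreover, $Tx-x$ is a nonnegative combination of $(1,0),(0,e_1),\dots,(0,e_n)$.*

**Proof:** Let $U_k=2P_{\mathrm{epi}\,g_k}-I$ and $U=U_n\cdots U_1$. These mappings are nonexpansive and fix every point of $\mathrm{epi}\,g$. By Lemma 1(iii),

$$U_k(t,\xi)=(t+2s,\xi-2s\nu),\qquad s\ge0,\quad\|\nu\|\le\tfrac12,\quad g_k(\xi)-t\le\tfrac54s,$$

where $-\nu$ is a nonnegative combination of $e_1,\dots,e_k$. (On $\mathrm{epi}\,g_k$, take $s=0$ and $\nu=0$.)

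This step moves $\xi$ by at most $s$. It therefore lowers the quantity $g(\xi)-t$ by an amount between $\frac32s$ and $\frac52s$. In particular,

$$g_k(\xi)=g(\xi)\ \Longrightarrow\ U_k(t,\xi)\in\mathrm{epi}\,g. \tag{11}$$

Taking $k=n$ shows that $U$ maps $H$ into $\mathrm{epi}\,g$. So the $n$ numbers $s$ that occur in computing $U(t,\xi)$ have sum at least $\frac25(g(\xi)-t)$. Thus $U$ raises $t$ by at least $\frac45(g(\xi)-t)$.

If $\xi_k=\dots=\xi_n=0$, then $U_1,\dots,U_{k-1}$ preserve these zeros. By (9) and (11), $Ux=U_k\cdots U_1x$, and this involves only $e_1,\dots,e_k$. Hence $U$ is a chain.

Finally, put $D(t,\xi)=(ct,\xi)$ and $T=I-D(I-U)D$. Since $D$ is self-adjoint and $\|D\|\le1$, Lemma 1(ii) shows that $T$ is nonexpansive. The other assertions follow from $Tx-x=D(UDx-Dx)$ and the properties of $U$. $\square$

## 3 Main result

We first describe the algorithm. Given an anchor $a$ and numbers $\alpha,\beta\in(0,1)$, let $m$ be the least positive integer with $r_m\le\beta$. A *sweep* from $x\in C$ evaluates $Sx$ once, sets $v_0=x$, computes

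$$v_{i+1}=P_C[\beta(\alpha a+(1-\alpha)Sx)+(1-\beta)L_mv_i],\qquad0\le i<\lceil1/\beta\rceil, \tag{12}$$

and replaces $x$ by the last point obtained.

Fix any $\mu\in(0,1]$ and put $\kappa=(p-1)/(4p)$. For $1\le s\le j$, define

$$\tau_{j,s}=\begin{cases}j^{-1/2},&p=1,\\2^{-\kappa s},&p>1,\end{cases}\qquad\eta_{j,s}=2^{s-j}\tau_{j,s}.$$

**Algorithm.** Choose $y_0\in C$. *Round* $j=1,2,\dots$ starts from $x=y_{j-1}$ and runs the *stages* $s=j,j-1,\dots,1$, in this order. Stage $s$ is as follows.

1. Set $\alpha=2^{-s}$. Set $a=f(x)$ if $s=j$, and $a=x$ if $s<j$. The anchor $a$ stays fixed during the stage.
2. For $l=j-s,\dots,1,0$, run *phase* $l$, which consists of $4/\alpha$ consecutive sweeps with $\beta=\mu4^l(\alpha\eta_{j,s}^2)^p$.

The last point of round $j$ is $y_j$. We write $\{x_n\}$ for the sequence of all points computed in (12), in order. Note that $\beta\le\mu\alpha\tau_{j,s}^2\le\frac12$ throughout.

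**Remark 7** *Step (12) is step (3) with $f(x_n)$ replaced by an anchor and with the value of $S$ reused. The first stage of each round steers the iterates towards the solution of (2). The later stages double $\alpha$ repeatedly, and their purpose is to make the residual small.*

**Theorem 8** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $H$, and let $f:C\to H$ be a $\rho$-contraction. Let $S,T_1,T_2,\dots:C\to C$ be nonexpansive with $F\ne\emptyset$, and assume (5). Put*

$$K=M+M^{1/2}(2M\mu/\gamma)^{1/(2p)}.$$

*There is a constant $A_p$, depending only on $p$, such that the algorithm has the following properties.*

*(a) The whole sequence $\{x_n\}$ converges strongly to the solution $x^*$ of (2). For $f=0$, the limit is the minimum norm solution of (1).*

*(b) $R(y_j)\le A_pK2^{-j}$ for every $j\ge1$.*

*(c) The first $j$ rounds use $j$ evaluations of $f$ and at most $32\cdot2^j$ evaluations of $S$. They use at most $A_p\mu^{-1}j^24^j$ evaluations of the $L_m$ if $p=1$, and at most $A_p\mu^{-1}4^{pj}$ if $p>1$.*

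*If $p=1$ and $\mu=\min\{1,\gamma\}$, then $K\le3M$.*

**Proof:** The last assertion is immediate. We prove the others in five steps, using the estimates

$$\sum_{s=1}^j\tau_{j,s}^2\le A_p',\qquad\sum_{s=1}^j\eta_{j,s}\le3\tau_{j,j},\qquad2^{(j-s)/p}\eta_{j,s}\le\tau_{j,j},\qquad\lim_{j\to\infty}\tau_{j,j}=0, \tag{13}$$

where $A'_p$ depends only on $p$. For $p=1$ they are clear. For $p>1$ they follow from $\eta_{j,s}=\tau_{j,j}2^{-(1-\kappa)(j-s)}$, $0<\kappa<\frac14$ and $1-1/p=4\kappa$.

**Step 1.** *Estimates for one stage.*

Consider stage $s$ of round $j$, with anchor $a$, first point $x^{\rm in}$ and last point $x^{\rm out}$. Take any $a'\in C\cup f(C)$ and any $\Delta\ge\|a-a'\|$, and put

$$E(v)=(\|v-J_\alpha a'\|-\Delta)^+.$$

We claim that

$$E(x^{\rm out})\le4^{s-j-1}E(x^{\rm in})+3K\eta_{j,s}, \tag{14}$$

and that every point $v$ computed in the stage satisfies

$$E(v)\le E(x^{\rm in})+4K\tau_{j,j}. \tag{15}$$

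Fix a phase $l$. Let $w$ be the point of Lemma 4 for the anchor $a'$ and the parameters of this phase. Then $\|w-J_\alpha a'\|\le K2^{l/p}\eta_{j,s}$. So the function $E_w(v)=(\|v-w\|-\Delta)^+$ satisfies

$$|E_w(v)-E(v)|\le K2^{l/p}\eta_{j,s}. \tag{16}$$

Comparing (12) with the equation for $w$ gives

$$\|v_{i+1}-w\|\le(1-\beta)\|v_i-w\|+\beta(1-\alpha)\|x-w\|+\alpha\beta\Delta .$$

Subtracting $\Delta$, we obtain $E_w(v_{i+1})\le(1-\beta)E_w(v_i)+\beta(1-\alpha)E_w(x)$. By induction,

$$E_w(v_i)\le[1-\alpha+\alpha(1-\beta)^i]E_w(x).$$

Thus $E_w$ never exceeds its value at the start of the phase. A sweep multiplies it by at most $1-\alpha/2$, and the whole phase by at most $(1-\alpha/2)^{4/\alpha}<\frac14$. By (16),

$$E(\text{end of phase }l)\le\tfrac14E(\text{start of phase }l)+\tfrac54K2^{l/p}\eta_{j,s}. \tag{17}$$

Exactly $l$ phases follow phase $l$, and $\sum_{l\ge0}4^{-l}2^{l/p}\le2$. This proves (14).

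By (13) and (17), every phase starts with $E\le E(x^{\rm in})+\frac53K\tau_{j,j}$. By (13) and (16), within a phase $E$ exceeds its starting value by at most $2K\tau_{j,j}$. This proves (15).

**Step 2.** *Proof of (b).*

Fix $j$. Let $a^s$ and $x^s$ be the anchor and the last point of stage $s$. Put

$$z^s=J_{2^{-s}}a^s,\qquad\lambda_s=2^s-1,\qquad u^s=(a^s-z^s)/\lambda_s.$$

Then $u^s\in Bz^s$ by (6), and $\lambda_s\ge2^{s-1}$. Apply (14) with $a'=a^s$ and $\Delta=0$. Since $E(x^{\rm in})\le M\le K$, we get

$$\|x^s-z^s\|\le3K2^{s-j}\vartheta_s,\qquad\text{where }\vartheta_s=2^{s-j}+\tau_{j,s}.$$

In the first stage, $\|u^j\|\le2M2^{-j}$. For $s\ge2$ we have $a^{s-1}=x^s$, so Lemma 3(ii) gives

$$\|u^{s-1}\|^2\le\|u^s\|^2+\frac{\|x^s-z^s\|^2}{\lambda_{s-1}^2}\le\|u^s\|^2+144K^24^{-j}\vartheta_s^2 .$$

Sum these inequalities and apply Lemma 3(i) at $y_j=x^1$:

$$R(y_j)\le K2^{-j}\Big[\Big(4+144\sum_{s=1}^j\vartheta_s^2\Big)^{1/2}+12\vartheta_1\Big].$$

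By (13), the bracket is bounded in terms of $p$ alone.

**Step 3.** *We show that $y_j\to x^*$.*

Put $\delta_j=\|y_j-x^*\|$ and $\varepsilon_j=\|J_{2^{-j}}f(x^*)-x^*\|$. Since $x^*=P_\Omega f(x^*)$, Lemma 2 gives $\varepsilon_j\to0$.

In the stage $s=j$, take $a'=f(x^*)$ and $\Delta=\rho\delta_{j-1}$. Then $E(x^{\rm in})\le(1-\rho)\delta_{j-1}+\varepsilon_j$, and (14) yields

$$\|x^j-x^*\|\le\frac{1+3\rho}4\,\delta_{j-1}+2\varepsilon_j+3K\eta_{j,j}. \tag{18}$$

In a stage $s<j$, take $a'=x^*$ and $\Delta=\|x^{s+1}-x^*\|$. Then $J_\alpha a'=x^*$ and $E(x^{\rm in})=0$, so

$$\|x^s-x^*\|\le\|x^{s+1}-x^*\|+3K\eta_{j,s}. \tag{19}$$

Combining (13), (18) and (19), we find

$$\delta_j\le\frac{1+3\rho}4\,\delta_{j-1}+2\varepsilon_j+9K\tau_{j,j}.$$

As $(1+3\rho)/4<1$, it follows that $\delta_j\to0$.

**Step 4.** *Proof of (a).*

Use (15) with the same choices of $a'$ and $\Delta$ as in Step 3. Together with (18) and (19), it shows that every point $v$ of round $j$ satisfies

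$$\|v-x^*\|\le\delta_{j-1}+2\varepsilon_j+13K\tau_{j,j}.$$

The right-hand side tends to $0$. If $f=0$, then $x^*=P_\Omega0$.

**Step 5.** *Proof of (c).*

Round $j$ evaluates $f$ once. The number of its sweeps, and hence of its evaluations of $S$, is

$$\sum_{s=1}^j4\cdot2^s(j-s+1)\le16\cdot2^j .$$

A sweep has at most $2/\beta$ steps. So the number of evaluations of the $L_m$ in stage $s$ is at most

$$\frac{8}{\mu\alpha(\alpha\eta_{j,s}^2)^p}\sum_{l\ge0}4^{-l}\le\frac{11}\mu\,4^{pj}\,2^{-(p-1)s}\tau_{j,s}^{-2p}.$$

The right-hand side equals $11\mu^{-1}j4^j$ for $p=1$, and $11\mu^{-1}4^{pj}2^{-(p-1)s/2}$ for $p>1$. Summing over stages and rounds gives (c). $\square$

**Remark 9** *(1) For $p=1$, a bounded number of the $T_k$ suffices in each step. Indeed, every $T_kx$ lies within $d(x)$ of $P_Fx$, so $\|Lx-L_mx\|\le2r_md(x)$. Any fixed $m$ with $r_m\le\gamma/4$ therefore satisfies $\|x-L_mx\|\ge\frac\gamma2d(x)$. With this $m$, estimate (7) and Theorem 8 remain valid. Under (4) one may even take $m=1$.*

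*(2) Condition (4) forces $F=Fix(T_1)$, whereas (5) with $p>1$ allows families that no finite subfamily can replace. For example, let $C=\{x\in\ell^2:\sum_k x_k^2/\omega_k^2\le1\}$, and let $T_k$ set the $k$-th coordinate to zero. Then $F=\{0\}$, and the Cauchy–Schwarz inequality gives $\|x\|^2\le\|x-Lx\|$.*

We now show that the counts in Theorem 8 are optimal. In all the instances below $T_1=T_2=\dots=T$, so that $L_m=L=T$. For such instances, (4) coincides with (5) for $p=1$.

Part (a) of the next theorem is the main lower bound. Part (b) applies Lemma 6 to the classical maximum function of [14]. The order in part (c) is known [15, 16], and we include a short proof for self-mappings of a ball.

**Theorem 10** *Let $H$ and $C$ be as in (8), and let $N\ge1$.*

*(a) Let $p=1$, $0<\gamma\le\frac45$ and $\gamma N\ge1$. There is a fixed nonexpansive $S:C\to C$ with the following property. For every deterministic method with $N$ queries to $T$, some nonexpansive $T:C\to C$ satisfying (5) gives*

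$$R(\hat x)\ge\frac{\log(2\gamma N)}{1000\sqrt{\gamma N}}.$$

*(b) Let $p>1$ and $0<\gamma\le20^{-p}$. The same statement holds, with a constant mapping $S$ and the bound $R(\hat x)\ge\frac15N^{-1/(2p)}$.*

*(c) Let $T=I$. For every deterministic method with $N$ queries to $S$, some nonexpansive $S:C\to C$ gives $R(\hat x)\ge1/(2N)$.*

**Proof:** Put $n=2N$. Steps 1–4 prove (a), and in these steps we use

$$c=\sqrt{5\gamma/4},\qquad q=c\sqrt n,\qquad\delta=\frac{\log q}{8\sqrt n},\qquad\theta=\frac\delta{\sqrt n},\qquad h=\frac1{2\sqrt n}.$$

Then $c\le1$, $1<q\le\sqrt n$ and $0<\delta\le\frac18$.

**Step 1.** *A concave function whose partial derivatives decay slowly.*

For $b<1$ let $\psi(b)=\theta b/(1-b)$. The map $b\mapsto b+\psi(b)$ is a smooth convex bijection from $(-\infty,1)$ onto $\mathbb R$ with positive derivative. Its inverse $\sigma$ is smooth, concave and increasing, and $\sigma(0)=0$. For $u\in\mathbb R^n$ define

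$$b_{n+1}=0,\qquad b_k=\sigma(u_k+b_{k+1})\quad(k=n,\dots,1),\qquad\Lambda(u)=b_1 .$$

By backward induction, each $b_k$ is a smooth concave function of $u$. If $u\ge0$ coordinatewise, then $0\le b_k<1$. We claim that

$$q^{-1/2}\le\partial_k\Lambda(u)\le1\qquad\text{for }1\le k\le n,\ u\ge0,\ \|u\|\le\delta. \tag{20}$$

We have $u_k=b_k-b_{k+1}+\psi(b_k)$. Since $\psi$ is increasing,

$$\sum_k\psi(b_k)(b_k-b_{k+1})\ge\sum_k\int_{b_{k+1}}^{b_k}\psi=\int_0^{b_1}\psi\ge0 .$$

Hence $\sum_k\psi(b_k)^2\le\sum_ku_k\psi(b_k)$, and so $\sum_k\psi(b_k)^2\le\|u\|^2$. Moreover,

$$\psi'=(\theta+\psi)^2/\theta\le2\theta+2\psi^2/\theta .$$

It follows that

$$\sum_k\psi'(b_k)\le2n\theta+2\delta^2/\theta=4\delta\sqrt n=\tfrac12\log q.$$

The chain rule gives $\partial_k\Lambda(u)=\prod_{i\le k}(1+\psi'(b_i))^{-1}$, and (20) follows.

**Step 2.** *Construction of $T$.*

For $u\ge0$ with $\|u\|\le1$, put

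$$u^{[i]}=(u_1,\dots,u_{i-1},\,u_i+b_{i+1}(u),\,0,\dots,0).$$

Then $u^{[i]}\ge0$, $\|u^{[i]}\|\le2$ and $u^{[n]}=u$. The recursion for $b_k$ shows that $\Lambda(u^{[i]})=\Lambda(u)$. Define

$$\varphi_k(\xi)=\sup\big\{h\Lambda(u)-\langle u^{[i]},\xi\rangle:\ u\ge0,\ \|u\|\le1,\ 1\le i\le k\big\},\qquad g_k=\frac{\varphi_k-h}4,$$

and write $\varphi=\varphi_n$, $g=g_n$.

The functions $g_k$ increase with $k$. Each is convex, $\frac12$-Lipschitz and nonincreasing in every variable, and depends only on $\xi_1,\dots,\xi_k$. Since $\Lambda<1$, we have $g(0)\le0$. If $\xi_k=\dots=\xi_n=0$ and $i>k$, then $\langle u^{[i]},\xi\rangle=\langle u^{[k]},\xi\rangle$. So (9) holds.

Let $T$ be the chain given by Lemma 6. Raising $t$ by $(g(\xi)-ct)^+/c$ moves $x=(t,\xi)$ into $Fix(T)$. Hence (10) gives

$$\|x-Tx\|\ge\tfrac45c^2d(x)=\gamma\,d(x),\qquad x\in C.$$

**Step 3.** *A small subgradient forces all coordinates to be large.*

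We claim that

$$-u\in\partial\varphi(\xi),\ \|u\|\le\delta\quad\Longrightarrow\quad\xi_k\ge hq^{-1/2}\ \text{ for }1\le k\le n. \tag{21}$$

The function $\varphi$ depends only on $\xi_1,\dots,\xi_n$ and is nonincreasing in each of them. So $u\in\mathbb R^n$ and $u\ge0$. Put $\xi^u=h\nabla\Lambda(u)$.

Each affine function in the definition of $\varphi$ has the form $h\Lambda(w)-\langle w,\cdot\rangle$. Concavity of $\Lambda$ therefore gives

$$\varphi(\xi^u)\le h\Lambda(u)-\langle u,\xi^u\rangle. \tag{22}$$

By the subgradient inequality,

$$\varphi(\xi)\le\varphi(\xi^u)+\langle u,\xi^u-\xi\rangle\le h\Lambda(u)-\langle u,\xi\rangle .$$

For small $r>0$ the vector $u+re_k$ is admissible in the supremum, so

$$\varphi(\xi)\ge h\Lambda(u+re_k)-\langle u,\xi\rangle-r\xi_k .$$

Compare the last two inequalities and let $r\downarrow0$. This gives $\xi_k\ge h\,\partial_k\Lambda(u)$, and (20) yields (21).

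The choice $u=0$ in the supremum shows that $\varphi\ge0$. By (22), the point $\xi^0=h\nabla\Lambda(0)$ minimizes $\varphi$. By (20), $\|\xi^0\|\le\frac12$.

**Step 4.** *Proof of (a).*

Let $S(t,\xi)=(-1,\pi\xi)$, where $\pi$ is the projection onto the unit ball of $\ell^2$. This mapping is nonexpansive, maps $C$ into $C$, and does not depend on $e$. Choose $e$ by Lemma 5, and put

$$\varepsilon=R(\hat x),\qquad\zeta=\pi\hat\xi,\qquad(t,\xi)=P_FS\hat x .$$

Then $\|\xi-\hat\xi\|\le\varepsilon$.

Since $g/c\ge-1/(8q)\ge-\frac12$, the point $S\hat x$ lies outside $\mathrm{epi}(g/c)$, and $1+t\ge\frac12$. By Lemma 1(iii),

$$-u:=\frac{4c}{1+t}(\zeta-\xi)\in\partial\varphi(\xi).$$

We check that $\|\zeta-\xi\|\le4\varepsilon$. This is clear if $\|\hat\xi\|\le1$. Otherwise $\hat\xi=(1+r)\zeta$ with $r>0$ and $\|\zeta\|=1$. Since $\partial\varphi$ is monotone and $0\in\partial\varphi(\xi^0)$,

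$$\begin{aligned}0&\le\langle\zeta-\xi,\xi-\xi^0\rangle\le\langle\zeta-\xi,\zeta-\xi^0\rangle\\&=-r\langle\zeta,\zeta-\xi^0\rangle+\langle\hat\xi-\xi,\zeta-\xi^0\rangle\le-\tfrac r2+\tfrac32\varepsilon .\end{aligned}$$

So $r\le3\varepsilon$, and again $\|\zeta-\xi\|\le4\varepsilon$. Consequently $\|u\|\le32c\varepsilon$.

If $\|u\|>\delta$, then

$$\varepsilon\ge\frac{\delta}{32c}=\frac{\log q}{256\,q}.$$

If $\|u\|\le\delta$, we use (21) and the fact that $\hat\xi_k=0$ for $N<k\le n$. Since $\log q\le\sqrt q$,

$$\varepsilon\ge\Big(\sum_{k=N+1}^{n}\xi_k^2\Big)^{1/2}\ge\frac{h\sqrt N}{\sqrt q}=\frac1{\sqrt{8q}}\ge\frac{\log q}{256\,q}.$$

Substituting $q=\sqrt{5\gamma N/2}$ proves (a).

**Step 5.** *Proof of (b).*

Now put $d_0=n^{-1/p}$ and $c=d_0^{(p-1)/2}$, so that $nc^2=1/d_0$. Apply Lemma 6 to $g_k(\xi)=\frac12\max_{i\le k}(-\xi_i)$, and call the resulting chain $T'$. Put

$$Q'=Fix(T')=\{\xi_i\ge-2ct\ \ (i\le n)\},\qquad Q=\{t\ge-d_0,\ \xi_i\ge0\ \ (i\le n)\},$$

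and let $T=\frac12(T'+P_Q)$. This is a chain of nonexpansive mappings fixing $0$.

Both $T'x-x$ and $P_Qx-x$ are nonnegative combinations of $(1,0),(0,e_1),\dots,(0,e_n)$. Therefore

$$r:=2\|x-Tx\|\ge\max\{\|x-T'x\|,\|x-P_Qx\|\},$$

and in particular $Fix(T)=Q\cap Q'$.

Let $x=(t,\xi)\in C$, so that $r\le8$, and let $(t',\xi')=P_Qx$. By (10),

$$g(\xi')-ct'\le\min\{g(\xi)-ct,\ cd_0\}\le\min\{5r/(4c),\ cd_0\}.$$

Raising $t'$ by $(g(\xi')-ct')^+/c$ gives a point of $Q\cap Q'$. Using $\min\{a,b\}\le a^{1/p}b^{1-1/p}$, we obtain

$$d(x)\le r+\min\{5r/(4c^2),\ d_0\}\le r+(5r/4)^{1/p}\le10\,r^{1/p}.$$

Thus (5) holds for every $\gamma\le20^{-p}$.

Take $S\equiv(-1,0)$. Minimizing $(1+t)^2+4nc^2t^2$ shows that the projection of $(-1,0)$ onto $Q'$ has

$$t=-\frac{d_0}{4+d_0},\qquad\xi_i=\frac{2cd_0}{4+d_0}\ge\frac25cd_0\quad(i\le n).$$

This point lies in $Q\cap C$, so it equals $P_FS\hat x$. With $e$ chosen by Lemma 5,

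$$R(\hat x)\ge\tfrac25cd_0\sqrt N=\tfrac{\sqrt2}5(2N)^{-1/(2p)}\ge\tfrac15N^{-1/(2p)}.$$

**Step 6.** *Proof of (c).*

Here $F=C$ and $R(x)=\|x-Sx\|$. Let $\chi$ be the projection of $\mathbb R$ onto $[0,n^{-1/2}]$. With the convention $\xi_0=n^{-1/2}$, define

$$S(t,\xi)=\Big(0,\sum_{k=1}^n\chi(\xi_{k-1})e_k\Big).$$

This is a chain of nonexpansive self-mappings of $C$. By Lemma 5 we may assume $\hat\xi_n=0$. Then

$$\sqrt n\,R(\hat x)\ge\sum_{k=1}^n|\hat\xi_k-\chi(\hat\xi_{k-1})|\ge\sum_{k=1}^n|\chi(\hat\xi_k)-\chi(\hat\xi_{k-1})|\ge n^{-1/2}.$$

Hence $R(\hat x)\ge1/n=1/(2N)$. $\square$

**Corollary 11** *Let $H$ and $C$ be as in (8). Consider deterministic methods that access the data by evaluating $S$, the $T_k$ and the $L_m$, and that return a point with $R\le\varepsilon$ for all nonexpansive data satisfying $F\neq\emptyset$ and (5). As $\varepsilon\to0$, the least worst-case number of evaluations of the $T_k$ and $L_m$ is*

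$$\Theta\big(\gamma^{-1}\varepsilon^{-2}\log^2(1/\varepsilon)\big)\quad\text{for }p=1,\text{ uniformly in }0<\gamma\le\tfrac45,$$

$$\Theta\big(\varepsilon^{-2p}\big)\quad\text{for fixed }p>1\text{ and fixed }0<\gamma\le20^{-p}.$$

*In both cases, the least worst-case number of evaluations of $S$ is $\Theta(\varepsilon^{-1})$. The algorithm with $f=0$ and $\mu=\gamma$ attains the two orders simultaneously. If it is run indefinitely, it converges strongly to the minimum norm solution of (1).*

**Proof:** For the upper bounds, apply Theorem 8 with $M=4$ and the least $j\ge1$ such that $A_pK2^{-j}\le\varepsilon$. The lower bounds $\varepsilon^{-2p}$ and $\varepsilon^{-1}$ follow directly from Theorem 10(b) and (c).

Let $p=1$, and suppose that $N$ queries suffice. Theorem 10(a), applied with $\lceil1/\gamma\rceil$ queries, rules out $\gamma N<1$ once $\varepsilon$ is below an absolute constant. So $\gamma N\ge1$, and the same theorem gives

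$$\sqrt{\gamma N}\ge\frac{\log(2\gamma N)}{1000\,\varepsilon}\ge\frac{\log2}{1000\,\varepsilon}.$$

Inserting the second bound into the logarithm shows that $\gamma N$ is at least an absolute constant times $\varepsilon^{-2}\log^2(1/\varepsilon)$ for small $\varepsilon$. $\square$
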